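# The Round Complexity of Meta Clustering under Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta clustering groups learners by their regression functions. We ask how many observations each learner needs when only $m\le L/3$ of the $L$ learners are intact. The others are run by a computationally unbounded attacker who knows the data distribution and reads every message before replying, but never sees the intact datasets. Messages are public and may have any length. The functions lie in a known bounded class of log-cardinality $D$ and form a bounded number of comparably sized clusters at distance at least $\Delta$. The covariate law is common and unknown. For a fixed number $R$ of rounds, $L\ge m^3$, and $D$ sufficiently large relative to $\log L$, we prove that the optimal sample size, in the worst case over classes, has order
$$\Delta^{-2}\{D/m+D^{1/R}(\log L)^{1-1/R}\}.$$
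Each further round thus gives a polynomial saving until the term $D/m$ takes over. For all $4\le m\le L/3$ we give a rate that is tight within a factor of order $\log L$, provided it is at least a large multiple of $\Delta^{-2}\log L$. The lower bounds hold for arbitrary interactive protocols.

*Keywords:* Byzantine attack; Collaborative learning; Meta clustering; Minimax lower bound; Round complexity.

## 1 Introduction

A learner with a small dataset can gain from others whose data follow the same regression function, but it must first find them. Ye, Ghanadan and Ding (2020) named this task meta clustering and proposed the Select-Exchange-Cluster (SEC) method. SEC has two rounds. The learners publish locally fitted models, and then publish the losses of those models on their own data. Its authors note that each dataset is therefore accessed twice. They also give adversarial learning as a motivation, and in one experiment the responses of up to 49 of 50 learners are negated.

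Their consistency theorem concerns truthful learners, each of which can estimate its function alone. For a class of $e^D$ functions and accuracy $\Delta$, the standard guarantee for learning alone needs order $D/\Delta^2$ observations. How far can this be reduced when most learners are hostile? And does it matter how often the data are accessed?

It may seem that one round must be enough, since the learners can publish their raw data. But an attacker who has read those data can fabricate other datasets to fit them. Observations that have been held back can expose such a fabrication, although using them reveals them in turn.

We determine the resulting tradeoff in the model of Section 2. Suppose $m$ of the $L$ learners are intact, $L\ge m^3$, $m\ge D$, and $D/\log L$ is large. In the worst case over classes, the optimal number $n$ of observations per learner is as follows.

| Rounds | 1 | 2 | 3 | fixed $R$ |
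|---|---|---|---|---|
| Order of $n\Delta^2$ | $D$ | $(D\log L)^{1/2}$ | $(D\log^2L)^{1/3}$ | $(D\log^{R-1}L)^{1/R}$ |

We make three contributions. First, we give a method that repeats the exchange of losses on a shrinking list of models. With the two rounds that SEC uses, it needs roughly the square root of the sample size for learning alone in this regime. Second, and mainly, we prove that no protocol does better, whatever its messages contain. Third, we find how the answer depends on the number of intact learners when $m\le L/3$, up to the logarithmic factor and range restriction in Theorem 3.

### 1.1 Related work

*Clustering of learners.* Ghosh et al. (2020) alternate between assigning learners to models by their losses and refitting the models. Like Ye et al. (2020), they analyze a particular algorithm with truthful participants. Our final step uses the cross-loss dissimilarity of SEC.

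*Learning from untrusted sources.* Qiao (2018) found the optimal sample overhead for learning one classifier with adversarial users. His lower bound relies on the users having different covariate laws. Konstantinov et al. (2020) treat a minority of corrupted sources. For a corrupted majority, Charikar, Steinhardt and Valiant (2017) output a list of candidates, from which a few trusted observations can select. Our two-round method follows this pattern. Our screening step borrows the use of nearly disjoint self-consistent subsets from Steinhardt, Charikar and Valiant (2018), and counts them as in sample compression (Littlestone and Warmuth, 1986).

*What the attacker sees.* Hanneke et al. (2022) show that poisoning an $\eta$-fraction of the data forces an error of order $\eta$ times the VC dimension at a known test point. Our one-round bound is an analogue of this. Canonne et al. (2023) and Blanc and Valiant (2024) compare attackers who see the sample with attackers who do not. In those works the attacker's view is fixed by the model. Here the learners choose what to disclose and when.

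*Rounds of interaction.* Our communication model is the full-information model of Goldreich, Goldwasser and Linial (1998). Round tradeoffs in statistics are known under bandwidth limits (Liu, 2021) and under adaptive data collection (Tao, Zhang and Zhou, 2019). Neither is present here, and we know of no earlier sample-size hierarchy of this kind for fixed datasets and unlimited messages. Lemma 4 is inspired by the technique of fixing a few coordinates to make the others nearly uniform (Unruh, 2007; Göös et al., 2016), and by the eavesdropper of Impagliazzo and Rudich (1989).

Section 2 states the problem, Section 3 gives the method, and Section 4 gives the lower bound and the optimal rates. All proofs are in the Appendix.

## 2 Problem

Let $\mathcal F$ be a known finite class of functions $\mathcal X\to[-1,1]$ with $\log|\mathcal F|\le D$. Among $L$ learners, an unknown set $\mathcal I\subseteq[L]$ of size $m$ is *intact*. Each intact learner $i$ holds $n$ independent observations from
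$$Y=f_i(X)+\varepsilon,\qquad X\sim P_X,\qquad \varepsilon\sim\mathcal N(0,\sigma_i^2).$$
Here $f_i\in\mathcal F$, $\sigma_i\le1$ and $P_X$ are unknown. The noise is independent of $X$, and the datasets are independent.

At most $K$ distinct functions occur, each shared by at least $m'=\lceil m/(2K)\rceil$ intact learners. Any two of them are at distance at least $\Delta$ in the norm $\|\cdot\|_2$ of $L_2(P_X)$. The numbers $m,K,\Delta$ are known. Throughout, $4\le m\le L$, $K\ge2$, $D\ge1$, $0<\Delta\le1$ and $1\le R\le L$.

An *$R$-round protocol* uses a public board. Each round has three parts.

1. Fresh public random bits may be posted.
2. Each intact learner posts a finite string, computed from its dataset, its private coins and the board.
3. The attacker reads the board and posts strings for all the other learners.

The attacker knows the protocol, $\mathcal I$, $P_X$ and the $f_i$, and has unlimited computing power. It sees neither the intact datasets nor the private coins.

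The output is a collection of collaboration sets $\hat{\mathcal S}_1,\ldots,\hat{\mathcal S}_L$ computed from the board. It is *correct* if
$$\hat{\mathcal S}_i\cap\mathcal I=\{j\in\mathcal I:f_j=f_i\}\quad\text{for every }i\in\mathcal I.$$
Nothing is required about attacked learners, since they can imitate intact ones. A lower bound for this task also applies to methods that output a partition.

Let $n_R^*$ be the least $n$ such that every class with $\log|\mathcal F|\le D$ has an $R$-round protocol that is correct with probability at least $3/4$, for every instance and every attacker.

## 3 Method

The idea is that about $D/(n\Delta^2)$ intact learners from one cluster determine its function. Naming them takes about $\log L$ bits each. One round can therefore divide the log-size of a candidate list by about $n\Delta^2/\log L$, even though nobody knows who is intact.

Each learner splits its data into $R$ blocks of size $n_0=\lfloor n/R\rfloor$. Put
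$$\eta=\frac1{100R},\qquad \gamma=\frac{n_0\eta^2\Delta^2}{18},\qquad \mathcal G_0=\mathcal F.$$
Rounds $t<R$ consist of Steps 1 and 2. Round $R$ consists of Steps 1 and 3.

**Step 1 [Exchange].** For every $g\in\mathcal G_{t-1}$, learner $i$ posts the mean squared error $\hat e_i(g)$ on block $t$, rounded to within $\eta\Delta^2/2$. For $A\subseteq[L]$, let $\hat e_A(g)$ be the average of $\hat e_i(g)$ over $i\in A$. Put
$$a_t=\max\{1,\lceil 2\log|\mathcal G_{t-1}|/\gamma\rceil\}.$$

**Step 2 [Screen].** Call a pair $(g,S)$, with $g\in\mathcal G_{t-1}$, $S\subseteq[L]$ and $|S|=m'$, *supported* if
$$\hat e_A(g)\le\min_{g'\in\mathcal G_{t-1}}\hat e_A(g')+4\eta\Delta^2\quad\text{for every }A\subseteq S\text{ with }|A|=a_t.$$
By a fixed rule, choose a maximal family of supported pairs whose sets pairwise share fewer than $a_t$ learners. Let $\mathcal G_t$ consist of the models in this family, or of one arbitrary model if the family is empty.

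**Step 3 [Cluster].** Let $\hat g_i$ minimize $\hat e_i$ over $\mathcal G_{R-1}$. Set
$$v_{ij}=\{\hat e_j(\hat g_i)-\hat e_j(\hat g_j)\}+\{\hat e_i(\hat g_j)-\hat e_i(\hat g_i)\},\qquad \hat{\mathcal S}_i=\{j:v_{ij}\le\Delta^2/2\}.$$

Below, an entry with exponent $1/(R-1)$ is omitted from a minimum when $R=1$.

**Theorem 1.** *There is a constant $C_K$, depending only on $K$, such that the method is correct with probability at least $1-1/L$ against every attacker whenever*
$$n\Delta^2\ge C_KR^3\left[\log L+\frac Dm+\min\left\{D^{1/R}(\log L)^{1-1/R},\ \Big(\frac{DL}{m^2}\Big)^{1/(R-1)}\log L\right\}\right].$$

*Remark 1 (Computation).* The method enumerates models and subsets of learners. We do not claim that it is computationally efficient.

## 4 Lower Bound and Optimal Rates

The hard instances are linear regressions with one relevant covariate among very many. The two clusters have opposite functions $x_h$ and $-x_h$.

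**Theorem 2.** *Let $m\le L/3$, and let $q\ge\max\{12,\log_2L\}$ be an integer. Suppose that one of the following holds:*

- *(a) $2mq\le D$;*
- *(b) $R=1$ and $20q\le D$;*
- *(c) $(20q)^{R-1}(21q+10m^2/L)\le D$;*
- *(d) $L\ge m^3$ and $(55q)^R\le D(\log_2L)^{R-1}$.*

*Then there is a class $\mathcal F=\{x\mapsto\pm x_h:h\in[M]\}$ on $\{-1,0,1\}^M$, with $\log|\mathcal F|\le D$, that has the following property. If $n\Delta^2\le q/3$, every $R$-round protocol errs with probability at least $0.3$ for some two-cluster instance and some attacker.*

The main difficulty is that a protocol need not spend its data in blocks. It could, for example, ask for hashes of the datasets, hoping to commit the attacker while disclosing nothing useful. The unknown covariate law lets us handle all such protocols at once. We attach to each message a subset of the sender's observations, chosen so that the remaining observations stay nearly random. An attacker who knows $P_X$ can compute this subset. It then maintains a shrinking list of competing explanations of the board, and two contradictory explanations survive the last round.

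To combine the two theorems, define
$$\Phi_R=\frac Dm+D^{1/R}(\log L)^{1-1/R},\qquad \Psi_R=\frac Dm+\min\left\{D^{1/R},\Big(\frac{DL}{m^2}\Big)^{1/(R-1)}\right\}.$$

**Theorem 3.** *There are absolute constants $c,C>0$, and a constant $C_K$ depending only on $K$, such that:*

*(i) If $L\ge m^3$ and $D\ge C^R\log L$, then*
$$c\,\Phi_R\le n_R^*\Delta^2\le C_KR^3\,\Phi_R.$$

*(ii) If $m\le L/3$ and $\Psi_R\ge C\log L$, then*
$$c\,\Psi_R\le n_R^*\Delta^2\le C_KR^3\,\Psi_R\log L.$$

*Remark 2 (Number of rounds).* The term $D/m$ is needed even without an attack. If $m/L$ is bounded away from zero, then $\Psi_2$ has order $D/m$. In the range of part (ii), two rounds are then optimal up to a logarithm.

When few learners are intact, more rounds are needed. Take $m=D$ and $L=D^3$. By part (ii), a bound $n_R^*\Delta^2\le(\log D)^{O(1)}$ forces $D^{1/R}\le(\log D)^{O(1)}$. By Theorem 1, such a bound holds for $R=\lceil\log D/\log\log D\rceil$. Hence order $\log D/\log\log D$ rounds are necessary and sufficient for it.

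*Remark 3 (Estimation).* Suppose that after $R-1$ rounds the intact learners can use the board and their own data to select $\hat g_i\in\mathcal F$, with all $\|\hat g_i-f_i\|_2\le0.3\Delta$ with probability $0.8$. In one more round they can post these models, together with all losses on $O(\Delta^{-2}\log L)$ further observations. The statistics $v_{ij}$ then give correct sets with probability at least $3/4$, by Lemma 1 and the calculation that ends Section A.2. So the lower bounds on $n_R^*$ also apply to this estimation task in $R-1$ rounds, up to that additive term.

## 5 Conclusion

When few learners are intact and the attacker reads the exchange, the number of accesses to each dataset determines the exponent of $D$ in the worst-case sample size. For fixed $R$, exchanging losses is optimal up to constants in the range of Theorem 3(i).

The lower bound uses an unknown covariate law and a very high-dimensional class. It does not cover private channels or computationally bounded attackers. We leave open whether the hierarchy persists for a known covariate law or for smoothness classes, and whether the factor $R^3$ can be reduced.

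## Appendix A. Technical proofs

### A.1 Notation

Logarithms are natural unless marked otherwise. For multisets, $+$, $-$, $\cap$ and $\subseteq$ respect multiplicities. For measures on a finite set, put
$$\mathrm d(\lambda,\lambda')=\sum_z\{\lambda(z)-\lambda'(z)\}_+.$$
This quantity is jointly convex, satisfies the triangle inequality and is nonincreasing in $\lambda'$. It does not increase when one Markov kernel is applied to both measures.

### A.2 Proof of Theorem 1

Put $r=\lfloor\gamma/(2\log L)\rfloor$. For large $C_K$, the hypothesis gives $\gamma\ge12\log L$, so that $r\ge\gamma/(4\log L)$. It also gives $\gamma m'\ge2D$ and at least one of
$$\gamma r^{R-1}\ge2D,\qquad\text{or}\qquad R\ge2\ \text{ and }\ \gamma r^{R-2}m'^2\ge4DL.\tag{1}$$
When a cluster with function $f$ is fixed, write $\rho(g)=\|g-f\|_2^2$.

#### A.2.1 Step 1

**Lemma 1.** *With probability at least $1-1/L$, the following holds for every round $t$, every set $A$ of $a_t$ intact learners from one cluster, and every $g\in\mathcal G_{t-1}$:*
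$$|\hat e_A(g)-c_A-\rho(g)|\le\eta\{\rho(g)+\Delta^2\}.\tag{2}$$
*Here $c_A$ is the average squared noise of these learners in block $t$.*

*Proof.* Let $V=(Y-g(X))^2-\varepsilon^2$ and $w=(g-f)^2(X)\le4$. For $|b|\le1/8$ and $\theta=b+2b^2$, we have $\mathbb E[e^{bV}\mid X]\le e^{\theta w}$ and $|\theta w|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\log\mathbb Ee^{bV}\le(\theta+4\theta^2)\rho(g)\le(b+9b^2)\rho(g).$$
Apply Chernoff's bound with $b=\pm\eta/9$. The average of $V$ over $n_0a_t$ observations deviates from $\rho(g)$ by more than $\eta\{\rho(g)+\Delta^2/2\}$ with probability at most $2e^{-\gamma a_t}$. Rounding accounts for the remaining $\eta\Delta^2/2$.

The list $\mathcal G_{t-1}$ is independent of block $t$ and has at most $e^{\gamma a_t/2}$ members. Conditionally on it, round $t$ fails with probability at most $2L^{a_t}e^{-\gamma a_t/2}\le2L^{-5}$. Sum over the $R\le L$ rounds. ∎

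#### A.2.2 Step 2

**Lemma 2.** *Whatever is posted, $a_t\le m'$ for all $t$, and $a_R=1$.*

*Proof.* We have $a_1\le\lceil2D/\gamma\rceil\le m'$. If $a_t\le m'$, each set chosen in Step 2 has a subset of size $a_t$ that lies in no other chosen set. Hence $|\mathcal G_t|\le L^{a_t}$ and $a_{t+1}\le\lceil a_t/r\rceil$. Since $r$ is a positive integer, induction gives
$$a_t\le\lceil2D/(\gamma r^{t-1})\rceil\le m'.$$
This settles the first case of (1).

In the second case, the $J$ sets chosen in round $R-1$ pairwise share at most $a_{R-1}-1\le m'^2/(2L)$ learners. Let $k_i$ count the sets that contain $i$. Then
$$J^2m'^2/L\le\sum_ik_i^2\le Jm'+J^2m'^2/(2L).$$
So $J\le2L\le L^2$, which gives $a_R=1$. ∎

**Lemma 3.** *On the event of Lemma 1, every cluster satisfies $\min_{g\in\mathcal G_t}\rho(g)\le9t\eta\Delta^2$ for $t<R$. Each of its members satisfies $\rho(\hat g_i)\le0.09\Delta^2$.*

*Proof.* We use induction, the case $t=0$ being clear. Let $g_0$ minimize $\rho$ over $\mathcal G_{t-1}$, so that $\rho(g_0)\le\Delta^2$. Let $A$ be a set of $a_t$ members of the cluster. By (2), every $g'\in\mathcal G_{t-1}$ satisfies
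$$\hat e_A(g_0)-\hat e_A(g')\le2\eta\rho(g_0)+2\eta\Delta^2\le4\eta\Delta^2.$$
Thus $(g_0,S_0)$ is supported for any set $S_0$ of $m'$ members. By maximality, some chosen pair $(g,S)$ has $|S\cap S_0|\ge a_t$.

Take $A\subseteq S\cap S_0$. Then $\hat e_A(g)\le\hat e_A(g_0)+4\eta\Delta^2$, and (2) gives
$$(1-\eta)\rho(g)\le(1+\eta)\rho(g_0)+6\eta\Delta^2.$$
Hence $\rho(g)\le\rho(g_0)+9\eta\Delta^2$. In round $R$, the same calculation applies with $A=\{i\}$ and $g=\hat g_i$. ∎

#### A.2.3 Step 3

Work on the event of Lemma 1, and let $i,j$ be intact. If $f_i=f_j$, then (2) and Lemma 3 bound each of the two terms of $v_{ij}$ by $(1.01\cdot0.09+0.02)\Delta^2<\Delta^2/4$.

If $f_i\ne f_j$, then $\|\hat g_i-f_j\|_2$ and $\|\hat g_j-f_i\|_2$ are at least $0.7\Delta$. Each term is then at least $(0.99\cdot0.49-1.01\cdot0.09-0.02)\Delta^2>\Delta^2/4$. The output is therefore correct. ∎

### A.3 Proof of Theorem 2

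We often use the inequalities $m,R,L,q+1\le2^q$.

#### A.3.1 Step 1: a noiseless problem

A *signature* is a vector $s\in\{-1,0,1\}^L$ with $\lceil m/2\rceil$ entries equal to $1$ and $\lfloor m/2\rfloor$ entries equal to $-1$. A noiseless instance consists of an index $h\in[M]$, a signature $s$, and a law $Q$ on $\{\pm1\}^M$. The intact set is the support of $s$. Intact learner $i$ holds $q$ independent points $(x,s_ix_h)$ with $x\sim Q$.

The corresponding regression instance has $f_i(x)=s_ix_h$, $\sigma_i=1$ and
$$P_X=(\Delta^2/4)\,Q+(1-\Delta^2/4)\,\delta_0,$$
where $\delta_0$ is the point mass at the origin. Its two functions are at distance $\Delta$, and both clusters have at least $m'$ members.

A learner can simulate its regression dataset from its noiseless points unless a $\mathrm{Bin}(n,\Delta^2/4)$ variable exceeds $q$. The probability that this happens for some intact learner is at most $m\{en\Delta^2/(4q)\}^q\le2^{-q}$. The attacker sees only the board, so an attack on the simulating protocol is also an attack on the original one. At a cost of $2^{-q}$, we may thus consider only noiseless instances.

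Let $\nu$ be the uniform law on points $(x,y)\in\{\pm1\}^M\times\{\pm1\}$.

In case (a), take $M=4^{mq}$, $Q$ uniform, $h$ uniform, and a silent attacker. For any fixed $s$, the density of the intact data with respect to $\nu^{mq}$ is an average of $M$ independent variables, each with mean one and variance at most $2^{mq}$. Two signatures with the same support and different partitions therefore give data laws within total variation $2^{-mq/2}$. No protocol is correct for both with probability above $1/2+2^{-mq/2}$. Since $\log(2M)\le2mq\le D$, case (a) follows.

In cases (b)–(d), let $Q$ be the empirical law of a *pool* of $N=2^{5q}$ independent uniform points of $\{\pm1\}^M$. The intact learners draw some pool index twice with probability at most $(mq)^2/N\le2^{-q}$. At this further cost we may assume that:

- the intact samples $Z_i$ are independent, and $Z_i$ consists of $q$ independent points from $\nu_i=\nu(\cdot\mid y=s_ix_h)$;
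- the pool consists of their covariates and $N-mq$ further independent uniform points.

The attacker knows the pool as a multiset. Note that $\nu_i\le2\nu$.

Fix the public coins. Our attack in round $t$ will use only the rules of the protocol up to round $t$, so we may average over these coins at the end. Let each learner shuffle its sample, and integrate out its private coins conditionally on its earlier messages. Its message in round $t$ is then drawn from a kernel $\kappa_t(\cdot\mid z)$, where $z$ is its sample as a multiset. The kernel also depends on the learner and on the earlier board, which we suppress.

#### A.3.2 Step 2: what a message gives away

Fix a learner. To its messages $w_1,w_2,\ldots$ we attach multisets $\emptyset=B_0\subseteq B_1\subseteq\cdots$ of its sample points, called *leaks*. Put $W=2^{11q}$ and $\ell_0^+\equiv1$. After message $w_t$, define
$$\ell_t(z)=\ell_{t-1}^+(z)\,\kappa_t(w_t\mid z),\qquad \bar\ell_t(B)=\mathbb E\,\ell_t(B+\xi),$$
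where $\xi$ consists of $q-|B|$ independent points from $\nu$. The *score* of $B$ is $W^{-|B|}\bar\ell_t(B)$.

Let $B_t(z)$ maximize the score over $B_{t-1}\subseteq B\subseteq z$, with ties broken by a fixed order on multisets. The leak $B_t$ is $B_t(z)$ evaluated at the actual sample. Put
$$\ell_t^+(z)=\ell_t(z)\,\mathbf 1\{B_t(z)=B_t\},$$
which is zero if $B_{t-1}\not\subseteq z$. The sample points outside $B_t$ are *hidden*.

For now, consider an attacker who is told each leak along with its message, and who does not use the pool. The probability of a history depends on $Z_i$ only through the factor $\ell_t^+(Z_i)$. Given the history up to round $t$, the intact samples are therefore independent, and $Z_i$ has the law $\nu_i^q$ reweighted by $\ell_t^+$. Let $\lambda_{i,t}$ be the resulting law of its hidden points, listed in random order.

**Lemma 4.** *For any such attacker, intact learner $i$ and round $t$, each of the following fails with probability at most $2^{-3q}$.*

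*(i) $\lambda_{i,t}\le e^{13q^2}\nu_i^{\,q-|B_t|}$.*

*(ii) Let $\mathcal P_i$ be the pool labelled by $f_i$. Then $B_t$ is the maximizer of the score, under the same tie rule, over all $B_{t-1}\subseteq B\subseteq\mathcal P_i$ with $|B|\le q$.*

*Proof.* Fix the other intact samples, the further pool points, and the coins of the attacker and of the other learners. These are independent of $Z_i$. The record $T=(w_1,B_1,\ldots,B_{t-1},w_t)$ now determines the boards before round $t$, and hence the functions $\ell_t=\ell^T$ and $\bar\ell_t=\bar\ell^T$.

The number $\ell^T(z)$ is the probability of $T$ when the learner holds $z$. Consequently,
$$\sum_T\bar\ell^T(B)=1\quad\text{for every }B\text{ with }|B|\le q.\tag{3}$$

(i) If the sample $z$ leaks $B$, the score of $z$ itself is at most that of $B$. Hence $\ell^T(z)\le W^q\bar\ell^T(B)$.

Write $\nu_i(B)$ for the product of the masses of the points in $B$, and likewise for tuples. For a tuple $u$ of $q-|B|$ points, the multiset $B+u$ has at most $q^q$ times as many orderings as $u$. The joint probability of record $T$, leak $B$ and hidden tuple $u$ therefore satisfies
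$$\mathbb P(T,B,u)\le(qW)^q\,\nu_i(u)\,\psi(T,B),\qquad \psi(T,B):=\nu_i(B)\,\bar\ell^T(B).$$
By (3), $\sum_{T,B}\psi(T,B)\le q+1\le2^q$. So the pairs with $\mathbb P(T,B)<2^{-4q}\psi(T,B)$ have total probability at most $2^{-3q}$. For every other pair,
$$\mathbb P(u\mid T,B)\le2^{4q}(qW)^q\nu_i(u)\le e^{13q^2}\nu_i(u).$$
The left side is $\lambda_{i,t}(u)$.

(ii) First suppose that $Z_i$ is drawn from $\nu^q$. Fix $A\subseteq[q]$, and let $Z_A$ be the sample points in those positions. Fix a nonempty collection $E$ of the other $N-q$ labelled pool points, with $|A|+|E|\le q$.

Given $Z_A$, the probability of $T$ is $\bar\ell^T(Z_A)$. By (3),
$$\mathbb P\{\bar\ell^T(Z_A+E)\ge W^{|E|}\bar\ell^T(Z_A)\}\le W^{-|E|}.$$
The sum over $A$ and $E$ is at most $2^{q+1}N/W$. Passing from $\nu^q$ to $\nu_i^q$ multiplies this by at most $2^q$, which gives $2^{1-4q}\le2^{-3q}$.

Outside these events, any candidate $B\not\subseteq Z_i$ has a strictly smaller score than the candidate $B\cap Z_i$. All maximizers thus lie in $Z_i$, and the tie rule selects $B_t$. ∎

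By part (ii), an attacker who knows the pool can compute all the leaks from the board, except with probability $mR\,2^{-3q}\le2^{-q}$. It remains to construct an attack that uses the leaks.

#### A.3.3 Step 3: planting false explanations

The next lemma says that a law with bounded density is almost unchanged, on average, by conditioning on a few events drawn from a large independent family.

**Lemma 5.** *Let $F_1,\ldots,F_J$ be independent events under a probability $\nu_*$ on a finite set. Suppose that all but at most $\beta J$ of them have probability at least $\tau>0$, where $\beta\le1/4$. Let $\lambda\le e^\delta\nu_*$ be a probability. Draw $k\le J/4$ indices uniformly without replacement, and put*
$$\tilde\lambda=\mathbb E\,\lambda(\cdot\mid F_{h_1}\cap\cdots\cap F_{h_k}),$$
*where conditioning on a null event gives the zero measure. Then*
$$\mathrm d(\lambda,\tilde\lambda)\le k\beta+2k\epsilon,\qquad \epsilon:=\frac1\tau\sqrt{\frac{1+\delta+k\log(2/\tau)}J}.$$

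*Proof.* At a cost of $k\beta$, assume that all indices are drawn from those with $\nu_*(F_h)\ge\tau$. Each draw is then uniform on a set $H$ of at least $J/2$ indices.

Consider one draw and a probability $\lambda'\le e^{\delta'}\nu_*$, where $\delta'=\delta+k\log(2/\tau)$. For fixed signs $\zeta_h$, let
$$G=\frac1{|H|}\sum_{h\in H}\zeta_h\left\{\frac{\mathbf 1_{F_h}}{\nu_*(F_h)}-1\right\}.$$
Jensen's inequality and Hoeffding's lemma give, for $b>0$,
$$\exp(b\,\mathbb E_{\lambda'}|G|)\le e^{\delta'}\,\mathbb E_{\nu_*}e^{b|G|}\le2\exp\{\delta'+b^2/(4\tau^2J)\}.$$
Optimizing $b$ yields $\mathbb E_{\lambda'}|G|\le\epsilon$.

Put $r_h=\lambda'(F_h)/\nu_*(F_h)$ and $\lambda'_h=\lambda'(\cdot\mid F_h)$. Taking all $\zeta_h=1$ shows that $\mathrm d(\lambda',\mathbb E_h[r_h\lambda_h'])\le\epsilon$. Taking $\zeta_h$ to be the sign of $r_h-1$ shows that $\mathbb E_h|r_h-1|\le\epsilon$. Since $(x-\mathbf 1\{x\ge1/2\})_+\le|x-1|$ for $x\ge0$, we obtain
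$$\mathrm d\big(\lambda',\ \mathbb E_h[\mathbf 1\{r_h\ge1/2\}\lambda'_h]\big)\le2\epsilon.$$

If $r_h\ge1/2$, then $\lambda'_h\le(2/\tau)\lambda'$. Starting from $\lambda$, we can therefore apply this bound at each of the $k$ draws, keeping only the branches with $r_h\ge1/2$. Convexity and the triangle inequality give a total of $2k\epsilon$. Restoring the discarded branches can only decrease $\mathrm d$. ∎

#### A.3.4 Step 4: a process that conceals the truth

Put $\mu=m^2/L$. We define list sizes $M_t=2^{d_t}$, for $0\le t\le R-1$, and take $M=M_0$. In case (b), let $d_0=20q$. In cases (c) and (d), let
$$d_{R-1}=20q+10\lceil\mu\rceil,\qquad d_{t-1}=5(d_t+qj_t),\qquad j_t=\begin{cases}3d_t&\text{in case (c)},\\ \lceil9d_t/\log_2L\rceil&\text{in case (d)}.\end{cases}$$
In case (c), $d_{R-1}\le21q+10\mu$ and $d_{t-1}\le20qd_t$. In case (d), $d_{R-1}\le21q$ and $d_{t-1}\le55qd_t/\log_2L$. In all three cases, $\log|\mathcal F|=\log(2M)\le d_0\le D$.

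Two signatures $s,s'$ *conflict* if their supports share exactly two learners $i,j$, and $s_is_j\ne s_i's_j'$. No output is correct for both.

Give the indices $h\in[M]$ independent random signatures $s^h$. In cases (c) and (d) these are uniform over all signatures. In case (b) they are uniform on one fixed conflicting pair. Choose the true index $h^*$ uniformly, and let $s^{h^*}$ be the true signature. We need two facts about this choice.

*Overlaps.* In cases (c) and (d), the overlap $O$ of two independent supports satisfies $\mathbb P(O\ge j)\le\mu^j/j!$. In case (c) we have $j_t\ge2e\mu$, and in case (d) we have $\mu\le L^{-1/3}$. In both cases,
$$\mathbb P(O\ge j_t)\le M_t^{-3}.\tag{4}$$

*Conflicts.* By symmetry, every possible signature conflicts with an independent one with the same probability $\pi$. In case (b), $\pi=1/2$. Otherwise, since $m\le L/3$,
$$\mathbb P(O=2)=\frac{\binom m2\binom{L-m}{m-2}}{\binom Lm}\ge\frac{m^2(m-1)^2}{2L^2}\Big(1-\frac m{L-m}\Big)^m\ge\frac{72}{L^2}e^{-3\mu}.$$
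A random pair in a support has equal signs with probability between $1/3$ and $1/2$. So a conflict has probability at least $4/9$ given $O=2$. It follows that $\pi\ge2^{-2q-5\mu}$. In all three cases,
$$\pi\ge M_{R-1}^{-1/2}.\tag{5}$$

Say that a point $(x,y)$ of learner $i$ *agrees with* $h$ if $s_i^h=0$ or $y=s_i^hx_h$. The *ideal process* starts from $\mathcal H_0=[M]$ and runs round $t$ as follows.

1. If $t<R$, the list $\mathcal H_t$ consists of $h^*$ and $M_t-1$ other indices, drawn uniformly without replacement from $\mathcal H_{t-1}$. The last list $\mathcal H_R$ consists of $h^*$ and one index drawn uniformly from those in $\mathcal H_{R-1}$ that conflict with it, if there are any.
2. Independently, each of the $L$ learners draws a new sample $z$ from $\nu^q$ reweighted by
$$\ell_{t-1}^+(z)\,\mathbf 1\{\text{every point of }z\text{ agrees with every }h\in\mathcal H_t\}.$$
It produces its message and leak from $z$. If the weight vanishes identically, the learner is *stuck*: it posts the empty string and keeps its old leak.

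Call $\mathcal H_{R-1}$ *balanced* if each of its indices conflicts with between $2\bar d/3$ and $4\bar d/3$ of the others, where $\bar d=\pi(M_{R-1}-1)$.

**Lemma 6.** *In the ideal process, $\mathcal H_{R-1}$ is balanced except with probability $2^{-q}$. Any output computed from the board is correct for $s^{h^*}$ with probability at most $2/3+2^{-q}$.*

*Proof.* The list $\mathcal H_{R-1}$ is independent of the signatures, so each conflict count is $\mathrm{Bin}(M_{R-1}-1,\pi)$. By (5), $\bar d\ge\frac34M_{R-1}^{1/2}$. Since $M_{R-1}\ge2^{20q}$, Chernoff's bound shows that the list is unbalanced with probability at most $2M_{R-1}e^{-\bar d/27}\le2^{-q}$.

Given the signatures and all the lists, the board is independent of $h^*$. Given the signatures and $\mathcal H_0,\ldots,\mathcal H_{R-1}$, the index $h^*$ is uniform on $\mathcal H_{R-1}$. Given also $\mathcal H_R=\{h,h'\}$, the probabilities of $h$ and $h'$ are inversely proportional to their conflict counts. For a balanced list, each is at most $2/3$. The output is correct for at most one of them. ∎

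#### A.3.5 Step 5: the attack

The attacker knows $h^*$ and $s^{h^*}$, and draws the other signatures itself. A *history* consists of $h^*$, all signatures, and all lists, messages and leaks so far.

In round $t$ the attacker receives the intact messages and leaks. It then draws $\mathcal H_t$, together with messages and leaks for the other learners, from their conditional law in the ideal process. The conditioning is on the history, on what it has just received, and on no intact learner being stuck. If this conditional law is undefined, the attacker posts empty strings from then on.

**Lemma 7.** *The process under this attack can be coupled with the ideal process so that their histories agree, except with probability $4\cdot2^{-q}$.*

*Proof.* Suppose that the histories agree before round $t$ and that no intact learner has been stuck. Then every point leaked by an intact learner agrees with every index in $\mathcal H_{t-1}$.

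Under the attack, the hidden points of the intact learners have the conditional law $\lambda=\prod_{i\in\mathcal I}\lambda_{i,t-1}$. Let $\nu_*$ be the product law under which each hidden point of learner $i$ has law $\nu_i$. For $t=1$ we have $\lambda=\nu_*$. By Lemma 4(i), except with total probability $2^{-q}$ over all rounds,
$$\lambda\le e^\delta\nu_*,\qquad\delta=13mq^2\le2^{2q}.$$

For $h\ne h^*$, let $F_h$ be the event that all these hidden points agree with $h$. Under $\nu_*$, the products $yx_h$ are independent fair signs, across points and across $h\ne h^*$. The events $F_h$ are therefore independent. Moreover, $\nu_*(F_h)\ge2^{-qO_h}$, where $O_h$ is the overlap of the supports of $s^h$ and $s^{h^*}$.

In the ideal process, given $\mathcal H_t$, the hidden parts of the new intact samples have the law $\lambda$ conditioned on $\bigcap_{h\in\mathcal H_t\setminus\{h^*\}}F_h$. This holds because both $\lambda$ and the event are products over learners. An intact learner is stuck exactly when the event is null. Averaging over $\mathcal H_t$ gives a measure $\tilde\lambda$ of the form in Lemma 5.

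Both processes turn intact samples into messages and leaks by the same kernel. By construction of the attack, they also complete the history by the same kernel. So we can couple round $t$ to keep the histories equal, with no intact learner stuck, except with probability $\mathrm d(\lambda,\tilde\lambda)$.

*Rounds $t<R$.* By (4) and Markov's inequality, except with probability $1/M_t$, at most a fraction $\beta=M_t^{-2}$ of $\mathcal H_{t-1}\setminus\{h^*\}$ has $O_h\ge j_t$. We compute this probability in the ideal process, where that list is independent of the signatures.

Apply Lemma 5 with $k=M_t-1$, $\tau=2^{-qj_t}$ and $J=M_{t-1}-1\ge\frac12(M_t/\tau)^5$. Since $1+\delta+k\log(2/\tau)\le2M_t/\tau$,
$$\mathrm d(\lambda,\tilde\lambda)\le\frac1{M_t}+\frac{4\tau}{M_t}\le\frac5{M_t}.$$
Together these rounds cost at most $6R\,2^{-20q}\le2^{-q}$.

*Round $R$.* Except with probability $2^{-q}$, the list $\mathcal H_{R-1}$ is balanced. Then $h^*$ conflicts with $J\ge2^{10q-1}$ of its indices, and each of these has $O_h=2$. Lemma 5, with $k=1$, $\beta=0$ and $\tau=2^{-2q}$, gives $\mathrm d(\lambda,\tilde\lambda)\le2^{2-2q}\le2^{-q}$.

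Adding the four costs proves the lemma. ∎

#### A.3.6 Summary

The actual attacker runs the attack of Step 5 with leaks computed from the pool as in Lemma 4(ii). Lemmas 6 and 7 bound the probability of a correct output by $2/3+5\cdot2^{-q}$ when the leaks are given. Computing the leaks, removing repeated pool indices, and simulating the regression data each add at most $2^{-q}$.

The protocol is thus correct with probability at most $2/3+8\cdot2^{-q}<0.7$. This is an average over $(h^*,s^{h^*},Q)$, so the bound holds for some fixed instance. ∎

### A.4 Proof of Theorem 3

In either part, the stated rate is at least $C\log L$. The upper bounds then follow from Theorem 1.

For the lower bounds, let $x$ be the larger of the two summands of the rate, and put $q=\lfloor x/400\rfloor$. For large $C$ we have $q\ge\max\{12,\log_2L\}$. Also, $L\ge m^3$ implies $m\le L/3$. One of the conditions of Theorem 2 now holds.

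- If $x=D/m$, then (a) holds.
- If $x=D^{1/R}(\log L)^{1-1/R}$ in part (i), then (d) holds.
- If $x$ is the minimum in $\Psi_R$ and $R=1$, then (b) holds.
- If $x$ is that minimum and $R\ge2$, then $(21q)^R\le D/2$ and $10(m^2/L)(20q)^{R-1}\le D/2$, so (c) holds.

Hence $n_R^*\Delta^2>q/3$, which is at least an absolute constant times the rate. ∎
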